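\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{bm}
\usepackage{amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\net}{\mathsf{N}}
\newcommand{\Id}{\mathbb{I}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{No-Go Theorems for Gaussian Repeater Networks and a Series--Parallel Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gaussian repeaters along a single lossy line cannot beat direct transmission. We ask on which networks this remains true. We allow adaptive Gaussian repeaters with free classical communication among themselves, arbitrary encoding and decoding, and unbounded energy. During a run of the network nothing returns to the sender or leaves the receiver, and the repeaters store nothing between runs. For series--parallel networks of pure-loss links, we determine the two-way assisted quantum capacity and show that direct transmission attains it. On every other topology whose links all lie on directed sender--receiver paths, there are losses for which Gaussian repeaters win by an arbitrarily large amount. For arbitrary topologies, we bound the two-way capacity of a pure-loss network by a minimum-cost flow. We also bound the unassisted capacity, thermal noise included, in terms of the best single route, which may run against the light. Together with a recent theorem on single-mode channels, this decides exactly when the unassisted capacity is positive. The proofs use multipartite and spectral versions of fractional extendibility.
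\end{abstract}

\maketitle

An optical link of transmissivity $\eta$ is modelled by the pure-loss channel $\A_\eta$. Without an energy constraint, its quantum capacity is $\Q(\A_\eta)=\max\{0,\log_2\frac{\eta}{1-\eta}\}$~\cite{Holevo2001,Wolf2007}. Two-way classical communication between the users raises this to $\Q_2(\A_\eta)=\log_2\frac{1}{1-\eta}$~\cite{PLOB}. When such links are joined by repeaters that can perform any quantum operation, the two-way capacity of the network is a maximum flow~\cite{Pirandola2019}. It depends on the weakest cut, and losses do not accumulate with distance.

Gaussian repeaters are much easier to build, and much weaker. They can neither distil Gaussian entanglement~\cite{Eisert2002,Fiurasek2002,GC2002} nor correct Gaussian noise on Gaussian states~\cite{Niset2009}. Namiki \textit{et al.}~\cite{Namiki2014} showed that Gaussian channels inserted in a lossy line do not improve it. Ahmed and Smith~\cite{AS} extended this to repeaters that measure and communicate, by introducing fractional extendibility, and suggested networks as a next step. A network offers freedoms that a line does not. Its nodes can mix and squeeze signals that have suffered unequal losses, and can teleport a signal backwards through a link. This raises the question: \textit{On which networks does the no-go theorem survive, and what replaces it on the others?}

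The closest earlier results treat narrower settings. Berry and Lvovsky~\cite{BL2011} showed that passive optics and measurements cannot concentrate efficiency into a few modes. Brod and Oszmaniec~\cite{BO2020} extracted a uniform loss from a passive interferometer using its least lossy path. Neither allows squeezing inside the circuit. Series and parallel rules also appear in entanglement percolation~\cite{He2026}. Fractional extendibility has since been defined for finite-dimensional systems~\cite{AS2}, and Chakrabarty~\cite{Chakrabarty} has found its monogamy and its behaviour under amplification for single-mode receivers. We know of no extension of the capacity bound of Ref.~\cite{AS} to general graphs.

Here we answer the question in the communication model of Ref.~\cite{AS}, in which the repeaters together implement a channel from sender to receiver. Consider pure-loss networks in which every link lies on a directed path between the users. For the two-way capacity of the implemented channel, direct transmission is optimal for all losses exactly when the network is series--parallel. For arbitrary topologies we prove two upper bounds, one from a minimum-cost flow and one from the best single route. The second covers thermal links and, with Ref.~\cite{Gaussianland}, gives the exact threshold for unassisted communication. Above that threshold we determine the unassisted capacity of a general series--parallel pure-loss network only to within one qubit per route.

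\textit{Preliminaries ---} Quadratures obey $[R_j,R_k]=i\Omega_{jk}$. We normalise the quantum covariance matrix (QCM) so that the vacuum has $V=\Id$ and every state has $V\geq i\Omega$. If $V\geq V'$ are QCMs, a Gaussian state with QCM $V$ is a mixture of displaced Gaussian states with QCM $V'$. A Gaussian state has positive partial transpose (PPT) if and only if $V+[i\Omega_A\oplus(-i\Omega_B)]\geq0$~\cite{WW2001}. For $W\geq0$ on $AB$, the Schur complement $W/W_A$ satisfies $W\geq 0_A\oplus W/W_A$ and
\begin{align}\label{eq:schur}
z_B^\dagger(W/W_A)z_B=\min_{z_A}z^\dagger Wz ,
\end{align}
with a minimiser linear in $z_B$. We write $x_+=\max\{x,0\}$.

By $(\eta,y)$ we denote the single-mode channel that multiplies first moments by $\sqrt\eta$ and maps $V\mapsto\eta V+y\Id$. Here $\eta>0$ and $y\geq|1-\eta|$. This covers thermal loss, amplification and additive noise. Pure loss is $\A_\eta=(\eta,1-\eta)$ with $\eta<1$. Following $(\eta,y)$ by $(\eta',y')$ gives $(\eta'\eta,\eta'y+y')$. We use three known facts.
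\begin{enumerate}
\item[(a)] The channel $(\eta,y)$ is antidegradable if and only if $y\geq\eta$~\cite{LKAW2019}.
\item[(b)] The quantum capacity of a single-mode Gaussian channel vanishes if and only if the channel is antidegradable (Theorem~5 of the preprint~\cite{Gaussianland}).
\item[(c)] The quantum capacity of $(1,y)$ is at least $\log_2\frac{2}{ey}$~\cite{Holevo2001}.
\end{enumerate}
Fact (b) enters only the achievability part of Theorem~\ref{thm:route}.

A link $(\eta,y)$ from $u$ to $v$ can carry a signal $s$ from $v$ to $u$ by teleportation~\cite{BK1998}. Node $u$ prepares a two-mode squeezed vacuum (TMSV) with squeezing $r$ and quadrature pairs $a,a'$. It sends $a'$, which arrives as $b=\sqrt\eta\,a'+\xi$. Node $v$ measures $s-\bar b$, where the bar reverses the momentum. Node $u$ then displaces $a$ to
\begin{align*}
a+(s-\bar b)/\sqrt\eta=s/\sqrt\eta+(a-\bar a')-\bar\xi/\sqrt\eta .
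\end{align*}
This is the channel $(1/\eta,\,y/\eta+2e^{-2r})$. We call its limit $(1/\eta,y/\eta)$ the \textit{reversed link}.

Following Ref.~\cite{AS}, a Gaussian state is $1/\gamma$-extendible if, for some QCM $\Delta_B$,
\begin{align}\label{eq:ext}
V\geq i\Omega_A\oplus[(1-\gamma)\Delta_B+i\gamma\Omega_B].
\end{align}
The condition weakens as $\gamma$ grows. By Lemma~5 of Ref.~\cite{AS}, for $\gamma>0$ such a state arises from another Gaussian state by applying $\A_\gamma$ to every mode of $B$ and then a Gaussian unitary on $B$.

\textit{Main results ---} A network $\net$ is a finite connected directed multigraph with a sender $A$ and a receiver $B$. Its other nodes are repeaters. Each link $e=(u\to v)$ is a channel $(\eta_e,y_e)$. No link enters $A$ or leaves $B$.

An $n$-use protocol has a bounded number of steps and uses each link $n$ times. In one step, either a mode is sent through a link, or a repeater prepares a vacuum mode, applies a Gaussian unitary, homodynes a mode, or discards a mode. Outcomes are announced to all repeaters and to $B$. Each step may depend on the earlier outcomes in any measurable way, even when those outcomes depend on the signal. The protocol defines a channel $\R$ from the sender's modes to the receiver's modes and the record $m$ of outcomes. We set
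\begin{align*}
\Q(\net)=\sup\frac{\Q(\R)}{n},\qquad \Q_2(\net)=\sup\frac{\Q_2(\R)}{n},
\end{align*}
where the suprema run over all $n$ and all protocols. The users' operations and energy are unrestricted. In $\Q_2$ the users communicate between uses of $\R$, and the repeaters keep nothing from one use to the next.

Feed half of a TMSV into each input of $\R$, and let $A$ keep the other halves. Conditioned on $m$, the final state $\rho^m_{AB}$ is Gaussian. We call it a \textit{branch} of the protocol.

A \textit{route} is a simple path from $A$ to $B$ that may cross links in either direction. It is \textit{forward} if it follows the direction of each of its links. \textit{Direct transmission} sends light along link-disjoint forward routes without processing it. A network is \textit{series--parallel} if, with terminals $A$ and $B$, it can be built from single links by series and parallel composition. Our bounds involve three quantities.

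First, $k$ is the largest number of link-disjoint routes. By Menger's theorem, some cut between $A$ and $B$ is crossed by exactly $k$ links, counting both directions.

Second, let $(\eta_\pi,y_\pi)$ be the composition of the links and reversed links along a route $\pi$, and put
\begin{align}\label{eq:Gamma}
\Gamma=\max_\pi\Big(\frac{1+\eta_\pi-y_\pi}{2}\Big)_+ .
\end{align}
For pure loss, the value of a route is found by starting from $\gamma=1$, applying $\gamma\mapsto\eta_e\gamma$ at each forward link, and applying $\gamma\mapsto1-(1-\gamma)/\eta_e$ at each backward link.

Third, for a pure-loss network, give a route the weight $\prod_e\eta_e$, taken over only the links it crosses forwards. Define $\lambda_1,\dots,\lambda_k$ by letting $\lambda_1\cdots\lambda_j$ be the largest product of the weights of $j$ link-disjoint routes. This is a minimum-cost flow problem. Its optimal cost is convex in $j$~\cite{AMO}, so $1>\lambda_1\geq\dots\geq\lambda_k$.

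\begin{theorem}[Series--parallel dichotomy]\label{thm:sp}
Consider pure-loss links on a graph in which every link lies on a forward route.

(i) If the graph is series--parallel, then for all transmissivities
\begin{align*}
\Q_2(\net)=\sum_{j=1}^k\log_2\frac{1}{1-\lambda_j},
\end{align*}
and direct transmission attains this rate. Moreover, $\Q(\net)=0$ if and only if $\lambda_1\leq1/2$, and
\begin{align*}
0\leq\Q(\net)-\sum_{j=1}^k\Q(\A_{\lambda_j})\leq\sum_{j=1}^k\min\Big\{1,\log_2\frac1{\lambda_j}\Big\}.
\end{align*}

(ii) Otherwise, for every $\epsilon\in(0,1)$ the links can be chosen so that every forward route has transmissivity at most $\epsilon$, while $\Q_2(\net)\geq\Q(\net)\geq1/\epsilon$.
\end{theorem}

Part (i) follows from two bounds that hold on every topology, including those with cycles.

\begin{theorem}[Best-route bound]\label{thm:route}
Every network of links $(\eta_e,y_e)$ satisfies
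\begin{align*}
\Q(\net)\leq k\,\Q(\A_\Gamma),
\end{align*}
where the right side is infinite if $\Gamma=1$. Furthermore, $\Q(\net)>0$ if and only if $\Gamma>1/2$.
\end{theorem}

\begin{theorem}[Minimum-cost-flow bound]\label{thm:flow}
Every pure-loss network satisfies
\begin{align*}
\Q_2(\net)\leq\sum_{j=1}^k\log_2\frac{1}{1-\lambda_j}.
\end{align*}
\end{theorem}

On a pure-loss chain, $k=1$ and $\Gamma$ is the total transmissivity, so Theorem~\ref{thm:route} recovers the bound of Ref.~\cite{AS}. It is tight whenever there are $k$ disjoint forward pure-loss routes of transmissivity $\Gamma$. Figure~\ref{fig:bridge} shows a network whose threshold is set by a route that is not forward.

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth]
\node (A) at (0,0) {$A$};
\node (u) at (1.9,0.8) {$u$};
\node (v) at (1.9,-0.8) {$v$};
\node (B) at (3.8,0) {$B$};
\draw[->,dashed] (A)--(u);
\draw[->,dashed] (v)--(B);
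\draw[->,thick] (A)--(v);
\draw[->,thick] (u)--(v);
\draw[->,thick] (u)--(B);
\end{tikzpicture}
\caption{A pure-loss Wheatstone bridge. The dashed links have transmissivity at most $1/2$, so direct transmission has no unassisted capacity. If the solid links have transmissivity $\eta$, the route $A\to v\leftarrow u\to B$ has value $2\eta-1$. Hence $\Q(\net)>0$ exactly when $\eta>3/4$.}
\label{fig:bridge}
\end{figure}

One cannot obtain $\Gamma$ by multiplying the extendibility parameters of the links. A reversed pure-loss link is a quantum-limited amplifier, whose parameter is $1$, and yet crossing it lowers $\gamma$. We therefore attach a parameter to every node.

\begin{definition}[Splittability]
Let $\gamma_v\in[0,1]$ for each node $v$. A Gaussian state shared among the nodes is \textbf{$\bm\gamma$-splittable} if its QCM is a sum $V=Y+Y'$ of real symmetric matrices with
\begin{align*}
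Y\geq\bigoplus_v i\gamma_v\Omega_v,\qquad Y'\geq\bigoplus_v i(1-\gamma_v)\Omega_v .
\end{align*}
\end{definition}

When all $\gamma_v\in(0,1)$, this says that the state can be made from two independent shared Gaussian states. Node $v$ mixes its two shares on beam splitters of transmissivity $\gamma_v$ and keeps one output of each.

\begin{lemma}[Two parties]\label{lem:two}
A Gaussian state on $AB$ is splittable with $(\gamma_A,\gamma_B)=(1,\gamma)$ if and only if it is $1/\gamma$-extendible.
\end{lemma}
\begin{proof}
The case $\gamma=1$ is trivial. Given Eq.~\eqref{eq:ext}, take $Y'=0_A\oplus(1-\gamma)\Delta_B$. Conversely, let $Y'\geq0_A\oplus i(1-\gamma)\Omega_B$. Averaging with the complex conjugate gives $Y'\geq0$, so $Y'\geq0_A\oplus Y'/Y'_A$. The matrix $Y'/Y'_A$ is real, and it is at least $i(1-\gamma)\Omega_B$ by Eq.~\eqref{eq:schur}. Thus Eq.~\eqref{eq:ext} holds with $\Delta_B=(Y'/Y'_A)/(1-\gamma)$.
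\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
Put $h_v=2\gamma_v-1$, and suppose that every link $e=(u\to v)$ satisfies
\begin{align}\label{eq:pot}
|h_v-\eta_eh_u|\leq y_e .
\end{align}
Then every step of a protocol preserves $\bm\gamma$-splittability, for every measurement outcome.
\end{lemma}
\begin{proof}
A vacuum mode at $v$ splits as $\gamma_v\Id+(1-\gamma_v)\Id$.

A local unitary, a discard and a homodyne measurement each act as $V\mapsto TVT^T$ with $T$ real. For a measurement of $x$, the matrix $T$ replaces the quadratures $R$ of the other modes by $R-V_{Rx}V_{xx}^{-1}x$. In all three cases, $T$ carries the form $\bigoplus_v\gamma_v\Omega_v$ to the same form on the remaining modes, and likewise for $1-\gamma_v$. For the measurement, this is because these forms pair $x$ with neither $R$ nor itself. So $TYT^T+TY'T^T$ is a valid splitting.

When a mode crosses $e=(u\to v)$, put
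\begin{align*}
a=\gamma_v-\eta_e\gamma_u,\qquad a'=(1-\gamma_v)-\eta_e(1-\gamma_u).
\end{align*}
Then $|a|+|a'|=\max\{|1-\eta_e|,|h_v-\eta_eh_u|\}\leq y_e$. Scale that mode by $\sqrt{\eta_e}$ in both $Y$ and $Y'$. On that mode, add $|a|\Id\geq ia\Omega$ to $Y$ and $(y_e-|a|)\Id\geq ia'\Omega$ to $Y'$. The sum is the output QCM, and the mode now carries the weights $\gamma_v$ and $1-\gamma_v$.
\end{proof}

Extendibility alone bounds the rate per mode of the receiver. The next lemma counts only the modes that can pass through a cut. We write $I(R\rangle B)=-S(R|B)$ for the coherent information.

\begin{lemma}[Bottleneck]\label{lem:rank}
Let $\rho_{AB}$ be a $1/\gamma$-extendible Gaussian state with $1/2\leq\gamma<1$, and let the off-diagonal block of its QCM have rank at most $2q$. Let $F$ be a bounded operator from $A$ to a finite-dimensional system $R$. Then the state proportional to $F\rho_{AB}F^\dagger$ has $I(R\rangle B)\leq q\,\Q(\A_\gamma)$.
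\end{lemma}

The proof is in Appendix~\ref{app:rank}.

To treat routes of unequal quality, we replace the single parameter $\gamma$ by a list.

\begin{definition}[Transmission spectrum]
For a Gaussian state on $AB$, put $W=(V+i\Omega)/2$ and $H=W/W_A$, and suppose that $H>0$. Let $\kappa_1\geq\kappa_2\geq\dots$ be those eigenvalues of $H^{-1/2}i\Omega_BH^{-1/2}$ that exceed $1$. The \textbf{transmission spectrum} consists of the numbers $\mu_j=1-1/\kappa_j\in(0,1)$.
\end{definition}

Adding classical noise $2\epsilon\Id$ to the QCM of $B$ replaces $H$ by $H+\epsilon\Id$, so $H>0$ can always be arranged. For TMSVs sent through pure-loss channels, the spectrum tends to the list of transmissivities as $\epsilon\to0$.

For a single pure-loss link, the two-way capacity is bounded by comparing its vacuum environment with a thermal one~\cite{PLOB,NE}. The spectrum lets us make this comparison for any Gaussian state.

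\begin{lemma}[Domination]\label{lem:dom}
Let $\rho_{AB}$ be a Gaussian state with $H>0$. Adding suitable classical Gaussian noise to $B$, with covariance continuous in $H$, gives a PPT state $\rho'_{AB}$ such that
\begin{align*}
\rho_{AB}\leq\prod_j(1-\mu_j)^{-1}\,\rho'_{AB}.
\end{align*}
\end{lemma}
\begin{proof}
We may set the first moments to zero. Let $w_j$ be orthonormal eigenvectors for the $\kappa_j$. Since $W\geq0_A\oplus H$, we can write $W=E^\dagger E$, where the first rows of $E$ are $(0,\,w_j^\dagger H^{1/2})$. Introduce a mode $c_l$ for each row, and put
\begin{align*}
R_a=\sum_l\big(E_{la}c_l^\dagger+\overline{E_{la}}\,c_l\big).
\end{align*}
These operators obey $[R_a,R_b]=W_{ab}-W_{ba}=i\Omega_{ab}$. They define a subsystem $AB$, whose state in the vacuum of the $c_l$ is $\rho_{AB}$.

For each $\kappa_j$, replace the vacuum of $c_j$ by the thermal state $\tau_j$ with mean photon number $\kappa_j-1$. Let $\rho'_{AB}$ be the resulting state. Since $|0\rangle\langle0|\leq\kappa_j\tau_j$, the claimed inequality holds. The matrix $W$ becomes $W'=W+0_A\oplus(D+\bar D)$, where
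\begin{align*}
D=H^{1/2}\big(H^{-1/2}i\Omega_BH^{-1/2}-\Id\big)_+H^{1/2}\geq0 .
\end{align*}
This adds the real noise matrix $2(D+\bar D)$ to the QCM of $B$. Finally, $W'\geq0_A\oplus(H+D)\geq0_A\oplus i\Omega_B$, which is the PPT condition.
\end{proof}

The last lemma says that the spectrum of a branch is weakly log-majorised by $n$ copies of the list $\lambda$.

\begin{lemma}[Majorisation]\label{lem:maj}
Take any branch of an $n$-use protocol on a pure-loss network, and add noise $2\epsilon\Id$ to $B$, with $\epsilon>0$. Its transmission spectrum satisfies, for every $L>0$,
\begin{align}\label{eq:maj}
\sum_j(L+\ln\mu_j)_+\leq n\sum_{j=1}^k(L+\ln\lambda_j)_+ .
\end{align}
\end{lemma}

Appendix~\ref{app:maj} proves this by viewing commutators as a matrix-valued flow through the network. We can now prove the three theorems.

\textit{Proof of Theorem~\ref{thm:route} --} Associate with a link or reversed link $(\eta,y)$ the map $h\mapsto\max\{-1,\eta h-y\}$ on $[-1,1]$. It is nondecreasing, and it never increases $h$ because $y\geq|1-\eta|$. Start from $h=1$ at $A$, and let $h_v$ be the largest value that any walk brings to $v$. Deleting a closed part of a walk cannot lower its value, so the maximum is attained on a simple path.

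Along a route $\pi$, the affine maps $h\mapsto\eta h-y$ send $1$ to $\eta_\pi-y_\pi$. Each of them preserves the half-line $h\leq-1$. Hence $h_A=1$ and $h_B=2\Gamma-1$. Extending an optimal walk across $e=(u\to v)$, in either direction, gives
\begin{align*}
h_v\geq\eta_eh_u-y_e,\qquad h_u\geq(h_v-y_e)/\eta_e .
\end{align*}
This is Eq.~\eqref{eq:pot}. Initially $A$ holds all the TMSVs, and this state is splittable with $Y'=0$. By Lemmas~\ref{lem:mono} and~\ref{lem:two}, every branch satisfies Eq.~\eqref{eq:ext} with $\gamma=\Gamma$.

Next fix a cut crossed by $k$ links, and consider the block of the QCM between its two sides. It starts at rank zero. A step within one side, including a homodyne measurement, replaces its rows or its columns by linear combinations, and so cannot raise the rank. Sending a mode across the cut raises the rank by at most two. The off-diagonal block of every branch therefore has rank at most $2nk$.

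Suppose $\Gamma<1$. Take a pure input to $\R$ with bounded photon number and a finite-dimensional reference $R$. It is obtained from the TMSVs by a bounded operator $F:A\to R$, so its output given $m$ is proportional to $F\rho^m_{AB}F^\dagger$. Apply Lemma~\ref{lem:rank} with $\gamma=\max\{\Gamma,1/2\}$ and average over $m$. With $M$ the register holding $m$, this gives
\begin{align*}
I(R\rangle BM)\leq nk\,\Q(\A_\Gamma).
\end{align*}
Continuity of the conditional entropy~\cite{Winter2016} and convexity extend the bound to all inputs with a finite-dimensional reference. Since $\R^{\otimes l}$ is itself an $ln$-use protocol, the coherent-information converse~\cite{BKN2000} gives $\Q(\R)\leq nk\,\Q(\A_\Gamma)$. In particular, $\Q(\net)=0$ when $\Gamma\leq1/2$.

If $\Gamma>1/2$, some route has $y_\pi<\eta_\pi$. Each of its backward links joins two repeaters, which can teleport across it. With enough squeezing, the resulting single-mode channel still has $y<\eta$. Its capacity is positive by facts (a) and (b). \qed

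\textit{Proof of Theorem~\ref{thm:flow} --} The function $g(c)=-\log_2(1-e^{-c})$ has $g''>0$ for $c>0$, and
\begin{align*}
g(c)=\int_0^\infty(L-c)_+\,g''(L)\,dL .
\end{align*}
Integrating Eq.~\eqref{eq:maj} against $g''$ gives
\begin{align*}
\prod_j(1-\mu_j)^{-1}\leq C:=\prod_{j=1}^k(1-\lambda_j)^{-n}.
\end{align*}

Let $\R_\epsilon$ be $\R$ followed by the noise $2\epsilon\Id$ on the receiver's modes. Let $\R'$ be $\R_\epsilon$ followed by the noise of Lemma~\ref{lem:dom} for the announced branch $m$. Both are channels. On the TMSV input, $C\R'-\R_\epsilon$ has a positive output and $\R'$ has a PPT output. These properties survive the operators $F$ used above, which generate a dense set of pure inputs. Hence $C\R'-\R_\epsilon$ is completely positive, and so is $\R'$ followed by transposition.

We finish with the usual domination argument~\cite{CMH2017,BW2018}. Take a two-way assisted code that uses the channel $l$ times to prepare a maximally entangled state of dimension $d$. If it is run over $\R'$, the users' state stays PPT throughout, so its fidelity is at most $1/d$~\cite{Rains2001}. Its fidelity over $\R_\epsilon$ is therefore at most $C^l/d$. As $\epsilon\to0$, the output of $\R_\epsilon$ converges to that of $\R$ in trace norm on every input, including any reference. The same fidelity bound thus holds for $\R$, and $\Q_2(\R)\leq\log_2C$. \qed

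\textit{Proof of Theorem~\ref{thm:sp} --} A two-terminal graph whose links all lie on routes is series--parallel if and only if no two routes cross a link in opposite directions~\cite{Duffin1965,Milchtaich2006}. Under our hypothesis, this holds if and only if every route is forward.

(i) There are $k$ link-disjoint routes whose best $j$ members maximise the product of weights for every $j$ at once. This known property~\cite{BBT1985} follows by induction. In a parallel composition, merge the two families. In a series composition, join the $j$th best route of one part to the $j$th best of the other. The resulting routes have transmissivities $\lambda_1,\dots,\lambda_k$.

Direct transmission along them attains the bound of Theorem~\ref{thm:flow}. It also gives $\Q(\net)\geq\sum_j\Q(\A_{\lambda_j})$. The upper bound on $\Q(\net)$ follows from $\Q\leq\Q_2$ and
\begin{align*}
\Q_2(\A_\lambda)-\Q(\A_\lambda)\leq\min\{1,\log_2(1/\lambda)\}.
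\end{align*}
Since all routes are forward, $\Gamma=\lambda_1$. Theorem~\ref{thm:route} then gives $\Q(\net)=0$ for $\lambda_1\leq1/2$.

(ii) Choose a route $\pi$ that is not forward. Give its links transmissivity $1-\delta$ and all other links transmissivity $\epsilon$. Every forward route uses a link outside $\pi$, so it has transmissivity at most $\epsilon$. As $\delta\to0$ and the teleportation squeezing grows, the channel along $\pi$ tends to $(1,0)$. After the receiver corrects its gain, it is $(1,y)$ with $y\to0$. Its capacity diverges by fact (c). \qed

\textit{Concluding remarks ---} We have identified the topologies on which Gaussian repeaters never raise the two-way capacity above that of direct transmission. On these series--parallel networks, a minimum-cost flow plays the part that a maximum flow plays for unrestricted repeaters. On every network, a single route decides whether unassisted quantum communication is possible. Routes do not decide the rate, however. Appendix~\ref{app:butterfly} gives a network in which Gaussian network coding beats all time sharing among routes, backward ones included.

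Several questions remain open. We have not shown that direct transmission attains the unassisted capacity of a series--parallel network when the $\lambda_j$ differ and $\lambda_1>1/2$. Theorem~\ref{thm:flow} charges nothing for backward links, and we do not claim that it is tight in general. Its proof compares with a PPT channel, so it does not bound secret key. Finally, repeaters that store modes while waiting for a message from the receiver lie outside our model.

\appendix

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Let $B$ have $N$ modes. We may assume $q\leq N$. Up to a Gaussian unitary on $B$, we have $\rho=\mathrm{id}_A\otimes\A_\gamma^{\otimes N}(\sigma)$ for a Gaussian state $\sigma$. The off-diagonal block of $\sigma$ has the same rank as that of $\rho$.

\textit{Reduction to a code with $q$ modes.} Take a Gaussian purification $\sigma_{ABC}$. By the Gaussian Schmidt decomposition~\cite{BR2003}, we can regroup the modes of $BC$ as $A'C'$. Here $C'$ is in the vacuum, and each mode of $A'$ forms a TMSV of nonzero squeezing with a mode of $A$. Write $R_B=XR_{A'}+X'R_{C'}$. The off-diagonal block of $\sigma_{AB}$ is $V_{AA'}X^T$, where the correlation block $V_{AA'}$ is injective. Hence $X$ has rank at most $2q$.

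Choose a symplectic basis of $A'$ adapted to the row space of $X$. Then $XR_{A'}$ involves a set $A''$ of at most $q$ modes, and only the $x$ quadratures of the other modes of $A'$. These $x$ quadratures commute with $R_A$ and $R_B$. Measuring them therefore writes $\sigma_{AB}$ as a mixture of displaced copies of one Gaussian state $\sigma'_{AB}$.

After the measurement, $A$ is purified by $A''$. So, in a suitable basis, all but at most $q$ modes of $A$ are pure and factor out of $\sigma'$. By Williamson's theorem, the QCM of the rest dominates a pure QCM. It follows that $\sigma$ is a mixture of displaced copies of a pure Gaussian state with at most $q$ entangled mode pairs. The $B$ part of that state is supported on a code space
\begin{align*}
\mathcal C=U\big(\mathcal H_q\otimes|0\rangle^{\otimes(N-q)}\big),
\end{align*}
where $U$ is a Gaussian unitary and $\mathcal H_q$ is the space of $q$ modes.

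The operator $F$ keeps each member of the mixture pure and does not enlarge its support on $B$. The coherent information is convex in the state, invariant under displacements of $B$, and continuous for finite-dimensional $R$. It therefore suffices to bound
\begin{align*}
I_c(\tau)=S\big(\A_\gamma^{\otimes N}(\tau)\big)-S\big(\A_{1-\gamma}^{\otimes N}(\tau)\big)
\end{align*}
for finite-energy states $\tau$ on $\mathcal C$.

\textit{Evaluation.} For $\gamma\geq1/2$, pure loss is degradable with a Gaussian degrading map. Hence $I_c$ is concave, and at fixed second moments it is maximised by the Gaussian state~\cite{Wolf2007}. It is also nonnegative, since it vanishes on pure states. The Gaussian state with the moments of $\tau$ is again supported on $\mathcal C$. Random displacements of the $q$ encoded modes cannot lower $I_c$, so we may give these modes the QCM $\nu\Id$ and let $\nu\to\infty$.

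In the mode basis defined by $U$, the input QCM is $\nu\Id\oplus\Id$ and the physical vacuum has some QCM $\Delta$. The output of $\A_t^{\otimes N}$ has QCM
\begin{align*}
V_t=t(\nu\Id\oplus\Id)+(1-t)\Delta .
\end{align*}
Let $\Delta'$ be the block of $\Delta$ on the last $N-q$ modes. As $\nu\to\infty$,
\begin{align*}
V_t/\nu\to t\Id\oplus0,\qquad V_t^{-1}\to0\oplus[t\Id+(1-t)\Delta']^{-1}.
\end{align*}
Thus $q$ symplectic eigenvalues of $V_t$ are asymptotic to $t\nu$, and the others converge to those of $t\Id+(1-t)\Delta'$. Writing $S(V)$ for the entropy of a Gaussian state with QCM $V$, we obtain
\begin{align*}
S(V_t)=q\log_2\frac{et\nu}{2}+S\big(t\Id+(1-t)\Delta'\big)+o(1).
\end{align*}
Subtracting the case $t=1-\gamma$ from the case $t=\gamma$ gives
\begin{align*}
\lim_{\nu\to\infty}I_c=q\log_2\frac{\gamma}{1-\gamma}
-\Big[&S\big(\gamma\Delta'+(1-\gamma)\Id\big)\\
&-S\big((1-\gamma)\Delta'+\gamma\Id\big)\Big].
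\end{align*}
A two-mode expression of this form appears in Ref.~\cite{FKG2021}. The bracket is the coherent information of $\A_\gamma^{\otimes(N-q)}$ on the Gaussian state with QCM $\Delta'$. It is nonnegative, which proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:maj}}\label{app:maj}

Fix $L$, and let $q$ be the number of indices with $L+\ln\mu_j>0$. We may assume $q\geq1$. Let $Z$ have columns $\kappa_j^{-1/2}H^{-1/2}w_j$ for $j\leq q$, with $w_j$ as in Lemma~\ref{lem:dom}. Then
\begin{align}\label{eq:frame}
Z^\dagger i\Omega_BZ=\Id,\qquad Z^\dagger HZ=\Id-\mu ,
\end{align}
where $\mu=\mathrm{diag}(\mu_1,\dots,\mu_q)$. Write $H=H_0+\epsilon\Id$, where $H_0$ belongs to the branch without the added noise.

\textit{A matrix-valued flow.} Freeze all choices of the protocol at those made in this branch, and drop all displacements. Leave measured and discarded modes idle at their nodes. This gives a linear circuit acting on TMSVs and vacua. The QCM of the branch is that of $R_{AB}-Tx$ in this circuit, where $x$ lists the measured quadratures and $T$ is the real regression matrix. The entries of $x$ commute with each other and with $R_{AB}$.

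By Eq.~\eqref{eq:schur}, there is therefore a linear combination $O(\zeta)$ of final quadratures, linear in $\zeta\in\mathbb C^q$, with
\begin{align*}
\langle O^\dagger O\rangle=\zeta^\dagger Z^\dagger H_0Z\zeta .
\end{align*}
Its part on $B$ has coefficient vector $Z\zeta$. Its part at each repeater involves only measured quadratures.

Expand $O$ backwards through the circuit. Suppose that its component on the output mode of one use of a link $e$ is $\alpha b^\dagger+\beta b$. Its components on the input mode and on the environment vacuum then have the same coefficients, multiplied by $\sqrt{\eta_e}$ and $\sqrt{1-\eta_e}$ respectively. Define $q\times q$ matrices by summing over the uses of $e$:
\begin{align*}
\zeta^\dagger P_e\zeta=\sum|\alpha|^2,\qquad \zeta^\dagger N_e\zeta=\sum|\beta|^2 .
\end{align*}
Both are positive semidefinite and have rank at most $n$. Define $P_v,N_v\geq0$ in the same way from the vacuum modes prepared by repeater $v$, and set $P_B=N_B=0$.

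The initial TMSVs and the vacua are independent, and a vacuum component $\alpha b^\dagger+\beta b$ contributes $|\alpha|^2$ to $\langle O^\dagger O\rangle$. With Eq.~\eqref{eq:frame}, this gives
\begin{align}\label{eq:noise}
\sum_e(1-\eta_e)P_e+\sum_vP_v\leq Z^\dagger H_0Z\leq\Id-\mu .
\end{align}

At any time, let $O_v$ be the part of $O$ on the modes then held by $v$. Local unitaries do not change $[O_v^\dagger,O_v]$, and each mode contributes $|\alpha|^2-|\beta|^2$ to it. For $v\neq A$ this commutator starts at zero. It ends at zero for a repeater, and at $\zeta^\dagger\zeta$ for $B$. Hence, for every $v\neq A$,
\begin{align}\label{eq:cons}
\delta_{vB}\Id=P_v-N_v&+\sum_{e\text{ into }v}(P_e-N_e)\nonumber\\
&-\sum_{e\text{ out of }v}\eta_e(P_e-N_e).
\end{align}

\textit{Sweeping a cut.} Assign levels $\ell_v\in[0,L]$ to the nodes, with $\ell_A=0$ and $\ell_B=L$. For $0<t<L$, let $S_t=\{v:\ell_v>t\}$. For $e=(u\to v)$, put $c_e=-\ln\eta_e$ and
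\begin{align*}
\theta_e(t)=\begin{cases}
\eta_e,& u,v\in S_t,\\
\max\{\eta_e,\exp(t-\ell_v)\},& u\notin S_t,\ v\in S_t,\\
1,& v\notin S_t .
\end{cases}
\end{align*}
Each $\theta_e$ is nondecreasing and takes values in $[\eta_e,1]$. So the matrix
\begin{align*}
G(t)=\Id-\sum_e\big(1-\theta_e(t)\big)P_e-\sum_{v\in S_t}P_v
\end{align*}
is nondecreasing in $t$, and Eq.~\eqref{eq:noise} gives $0<\mu\leq G(t)\leq\Id$.

Sum Eq.~\eqref{eq:cons} over $v\in S_t$ and drop the negative terms. This yields
\begin{align*}
\Id\leq{}&\sum_{v\in S_t}P_v+\sum_{e\text{ inside }S_t}(1-\eta_e)P_e\\
&+\sum_{e\text{ entering }S_t}P_e+\sum_{e\text{ leaving }S_t}\eta_eN_e ,
\end{align*}
or equivalently
\begin{align}\label{eq:cut}
G(t)\leq\sum_{e\text{ entering }S_t}\theta_e(t)P_e+\sum_{e\text{ leaving }S_t}\eta_eN_e .
\end{align}

Call an entering link $e=(u\to v)$ \textit{active} if $\ell_v-t<c_e$. For all but finitely many $t$,
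\begin{align*}
G'(t)=\sum_{e\text{ active}}\theta_e(t)P_e\geq0 .
\end{align*}
Let $b(t)$ count the other links that enter or leave $S_t$. By Eq.~\eqref{eq:cut}, $G\leq G'+K$ for a positive semidefinite $K$ of rank at most $nb(t)$. The quadratic form $G'$ thus dominates $G$ on a subspace of dimension at least $q-nb(t)$. By the minimax principle,
\begin{align*}
\frac{d}{dt}\ln\det G=\Tr(G^{-1}G')\geq q-nb(t).
\end{align*}
The jumps of $G$ only increase its determinant, and the total increase of $\ln\det G$ is at most $-\ln\det\mu$. Integrating over $(0,L)$ gives
\begin{align}\label{eq:dual}
\sum_{j=1}^q(L+\ln\mu_j)\leq n\int_0^Lb(t)\,dt=n\Phi(\ell),
\end{align}
where
\begin{align*}
\Phi(\ell)=\sum_{e=(u\to v)}\big[(\ell_v-\ell_u-c_e)_++(\ell_u-\ell_v)_+\big].
\end{align*}

\textit{Choosing the levels.} Clipping levels to $[0,L]$ does not increase $\Phi$, so we may minimise over all real levels with $\ell_A=0$ and $\ell_B=L$. The term of $\Phi$ belonging to $e$ equals
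\begin{align*}
\max_{|f_e|\leq1}\big[f_e(\ell_v-\ell_u)-c_e(f_e)_+\big].
\end{align*}
Linear programming duality therefore gives
\begin{align*}
\min_\ell\Phi(\ell)=\max_f\Big[L\,\mathrm{val}(f)-\sum_ec_e(f_e)_+\Big].
\end{align*}
Here $f$ ranges over flows with $|f_e|\leq1$ that are conserved at the repeaters, and $\mathrm{val}(f)$ is the net flow into $B$.

This flow problem has an integral optimum~\cite{AMO}, and its net flow is nonnegative because $f=0$ is feasible. That optimum decomposes into $j\leq k$ link-disjoint routes and some cycles. Deleting the cycles does not raise the cost. By the definition of the $\lambda_i$, the maximum is at most
\begin{align*}
jL+\ln(\lambda_1\cdots\lambda_j)\leq\sum_{i=1}^k(L+\ln\lambda_i)_+ .
\end{align*}
Together with Eq.~\eqref{eq:dual}, this proves the lemma. \qed

\section{Network coding can beat all routes}\label{app:butterfly}

We adapt the butterfly code with free classical communication of Ref.~\cite{KLNR2009}. The repeaters are $s_1,s_2,u,v,t_1,t_2$. Each link is pure loss with $1-\eta_e=\epsilon^{d_e}$, where
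\begin{align*}
d_e=2:\quad& A\to s_1,\ s_1\to u,\ s_2\to u,\ u\to v,\\
& v\to t_1,\ v\to t_2,\ t_1\to B;\\
d_e=3/2:\quad& s_1\to t_2,\ s_2\to t_1;\\
d_e=1:\quad& A\to s_2,\ t_2\to B .
\end{align*}

\textit{Time sharing.} By the two-way bound for its worst link~\cite{PLOB}, a route $\pi$ carries at most $d_\pi\log_2(1/\epsilon)$ qubits per use, where $d_\pi=\min_{e\in\pi}d_e$. Time sharing assigns frequencies $f_\pi\geq0$ that sum to at most one on each link. The maximum $d^*$ of $\sum_\pi f_\pi d_\pi$ is the value of a finite linear program that does not depend on $\epsilon$.

The two links out of $A$ give $d^*\leq3$. Equality would need frequency one on the only route with $d_\pi=2$, namely $A\,s_1\,u\,v\,t_1\,B$, as well as frequency one through $A\to s_2$. But removing the links of that route disconnects $s_2$ from $B$. Hence time sharing achieves at most $d^*\log_2(1/\epsilon)$ with $d^*<3$.

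\textit{Coding.} Amplifying before each link turns it into additive noise $(1,2\epsilon^{d_e})$. The repeaters use two Gaussian operations. A \textit{copy} turns $(x,p)$ into two modes with position $x$, whose momenta sum to $p$. It uses a squeezed ancilla, and its error can be made arbitrarily small. A \textit{merge} turns $(x,p)$ and $(x',p')$ into $(x\pm x',p)$ and measures $p'\mp p$.

First ignore the noise. Node $s_i$ receives $(x_i,p_i)$ and copies it. It sends momentum $a_i$ to $u$ and momentum $b_i=p_i-a_i$ to $t_{3-i}$. Node $u$ merges its modes into $(x_1+x_2,a_1)$ and measures $a_2-a_1$. Node $v$ copies the result, sending momentum $c_i$ to $t_i$, where $c_1+c_2=a_1$. Node $t_i$ merges with the minus sign, obtaining $(x_i,c_i)$ and measuring $b_{3-i}+c_i$. From the announced outcomes, the receiver restores
\begin{align*}
p_1&=c_1+(b_1+c_2),\\
p_2&=c_2+(b_2+c_1)+(a_2-a_1).
\end{align*}

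Now include the noise. The links with $d_e=1$ affect only output 2. The link $s_2\to t_1$ adds its position noise only to output 1 and its momentum noise only to output 2. The link $s_1\to t_2$ does the opposite. Squeezing before each of these two links, and undoing the squeezing afterwards, changes its variances from $O(\epsilon^{3/2})$ to $O(\epsilon^2)$ for output 1 and $O(\epsilon)$ for output 2.

The total noise is then additive and Gaussian, with QCM at most $O(\epsilon^2)\Id\oplus O(\epsilon)\Id$. By fact (c),
\begin{align*}
\Q(\net)\geq3\log_2(1/\epsilon)-O(1).
\end{align*}
For small $\epsilon$, this exceeds every time-sharing rate. It is also within a constant of the bound $3\log_2(1/\epsilon)$ that the sender's two links impose on unrestricted repeaters.

\end{document}
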